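# The Approximation Threshold of Optimal Controllability in Control Argumentation Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Control Argumentation Framework (CAF) describes an agent who selects arguments for a debate whose content is uncertain. Optimal controllability asks for the selection that is most likely to get a target argument accepted. We study its approximability when uncertainties are independent, each argument has at most $d$ attackers outside the control part, and each of these attacks occurs with probability at most $p$. We give an explicit ratio $\rho(p,d)$, equal to $1$ exactly when $p\le (d+1)^{d-1}/d^d$. Exceeding it by a constant is NP-hard, even on trees. It can be reached up to any $\varepsilon$ in polynomial time on graphs of large girth. The same holds on arbitrary graphs when the attacks themselves have probability at most $c/d$ and $d$ is large; the threshold is then $c=e$. Strictly below the threshold, and with bounded out-degree, both settings admit approximation schemes. The algorithms cover the complete, grounded and preferred semantics. They assume an acyclic control part and no conflicts of unknown direction.

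## 1 Introduction

An abstract argumentation framework [6] is a directed graph of arguments and attacks. A Control Argumentation Framework [5] adds an uncertain part, which the environment resolves into a *completion*, and a control part, from which an agent selects a *configuration*. Necessary controllability requires the target to be accepted in every completion [5, 16]. Possible controllability requires only one completion [13]. When no attack is certain, the first usually fails and the second holds trivially. Mailly [13] proposed the intermediate problem of *optimal controllability*, which is to maximize the number of successful completions, and also suggested a probabilistic version.

Hardness proofs in this area typically build Boolean gates from attacks that are known with certainty. They do not tell us whether control stays hard when uncertainty affects the whole debate. Uncertainty multiplies the number of possible worlds, but it also weakens the influence of distant arguments.

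In this paper we determine which effect prevails. Suppose that each argument has at most $d$ attackers outside the control part, and that each such attack occurs with probability at most $p$. We compute a ratio $\rho(p,d)$ and prove the following, for the CAFs and semantics specified in Section 3.1.

- Approximation within $\rho(p,d)+\varepsilon$ is NP-hard on trees (Theorem 4).
- A configuration of bounded size achieves $\rho(p,d)-\varepsilon$ if the attack graph has large girth. It does so on *every* attack graph if the attacks themselves have probability at most $c/d$ and $d$ is large (Theorem 7).
- Strictly below the threshold and with bounded out-degree, the required girth or degree no longer depends on $\varepsilon$. This gives approximation schemes for optimal control and for acceptance probabilities (Theorem 10).
- The same ratio limits the estimation of credulous acceptance probabilities in frameworks with no control part, unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 12).

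For the counting problem of [13], with all attacks outside the control part uncertain and large girth, the transition lies between three and four attackers per argument. With three, the ratio is $1$. With four, it is about $0.413$.

Section 2 recalls the background. Section 3 defines the problem and proves the results. Section 4 discusses related work, and Section 5 concludes.

## 2 Background

### 2.1 Abstract Argumentation

An *argumentation framework* (AF) is a finite directed graph whose edges are called attacks. A set $S$ of arguments is *conflict-free* if it contains no attack, and it *defends* $v$ if it attacks every attacker of $v$. A conflict-free set is a *complete* extension if it equals the set of arguments it defends. The *grounded* extension is the least complete extension, and the *preferred* extensions are the maximal ones. A conflict-free set is *stable* if it attacks all other arguments. An argument is *credulously* accepted if it lies in some extension, and *skeptically* accepted if it lies in all.

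The four semantics coincide on acyclic AFs. In an AF without odd cycles, all preferred extensions are stable [6]. We use two further facts about the complete, grounded and preferred semantics.

**(F1)** If no attack enters a set $U$ from outside, the extensions of the AF induced by $U$ are the intersections of $U$ with the extensions of the whole AF. This is *directionality* [2].

**(F2)** Deleting arguments that the grounded extension attacks does not change the extensions. Indeed, the old grounded extension is contained in the new one, and a conflict-free superset of it defends the same arguments in both AFs.

### 2.2 Control Argumentation Frameworks

We use CAFs [5] without conflicts of unknown direction, and with independent probabilities as in [8, 12].

**Definition 1.** A *CAF* consists of:

- disjoint sets $A_F$, $A_U$, $A_C$ of fixed, uncertain and control arguments;
- an *attack graph* $G=(V,E)$ on $V=A_F\cup A_U$, whose attacks are fixed or uncertain;
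- certain attacks from $A_C$ to $V\cup A_C$;
- rational probabilities $\pi:V\cup E\to(0,1]$, equal to $1$ on fixed arguments and fixed attacks.

A *configuration* is a set $X\subseteq A_C$. To draw a *completion*, toss an independent coin with success probability $\pi(z)$ for each $z\in V\cup E$. Keep $X$ and the successful arguments. Among these, keep the successful attacks and the control attacks.

The *girth* of $G$ is the length of a shortest cycle when directions are ignored. A self-attack has length $1$, a mutual attack has length $2$, and a forest has infinite girth. Girth and degrees always refer to $G$, so control attacks are not counted.

## 3 Optimal Controllability

### 3.1 Formal Definition of Optimal Controllability

Unless stated otherwise, "accepted" refers to any fixed choice of credulous or skeptical acceptance under the complete, grounded or preferred semantics.

**Definition 2.** Given a target $t\in A_F$, let $\mathrm{val}(X)$ be the probability that $t$ is accepted under the configuration $X$. *Optimal controllability* is the problem of maximizing $\mathrm{val}(X)$. An algorithm has *ratio* $r$ if it always returns a configuration whose value is at least $r$ times the maximum.

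If $A_U=\emptyset$ and all attacks of $G$ have probability $1/2$, then $\mathrm{val}(X)$ is the fraction of successful completions. We call this the *counting case*.

**Definition 3.** Let $d\ge2$ and $0<p<1$. A *$(p,d)$-CAF* is a CAF in which:

- the attacks among control arguments form no directed cycle;
- $G$ has in-degree at most $d$;
- $\pi(u)\pi(u,v)\le p$ for all $(u,v)\in E$.

It is *strict* if $\pi(u,v)\le p$ for all $(u,v)\in E$.

**Example 1.** Take fixed arguments $t,u,v,w$ and attacks $(u,t),(v,t),(w,u),(w,v)$ of probability $1/2$. Let the control argument $c_1$ attack $u$ and $w$, and let $c_2$ attack $v$ and $c_1$. The configurations $\emptyset$, $\{c_1\}$, $\{c_2\}$ and $\{c_1,c_2\}$ succeed in $9$, $8$, $12$ and $12$ of the $16$ completions. Each witnesses possible controllability, and none witnesses necessary controllability.

Call $X$ *reduced* if it is conflict-free and does not attack $t$. For such $X$, an attack $(u,v)\in E$ is *live* if the coins of $u$ and $(u,v)$ succeed and $X$ does not attack $u$. Let $q_{uv}\le p$ be the probability of this event, and let $H_X$ be the AF on $V$ formed by the live attacks. Attacks with distinct sources are live independently. Let $B_k$ be the set of arguments with a directed path of length at most $k$ to $t$ in $G$.

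**Lemma 1.** In a $(p,d)$-CAF:

1. Every configuration has a conflict-free subset of the same value, computable in polynomial time.
2. If $X$ is reduced, then $\mathrm{val}(X)=\Pr[t\text{ is accepted in }H_X]\ge(1-p)^d$. In particular, some optimal configuration is reduced.
3. Every reduced $X$ has a subset $Y$ of size at most $d^{k+1}$ such that $H_X$ and $H_Y$ have the same attacks with source in $B_k$.

*Proof.* Let $X'$ be the grounded extension of the acyclic AF induced by $X$. It attacks $X\setminus X'$ and lies in the grounded extension of every completion. So (F2) gives the first claim.

For reduced $X$, use (F2) to delete the arguments that $X$ attacks. The members of $X$ are then isolated. The remaining arguments of $V$ induce a part of $H_X$ that is not attacked from outside, so (F1) applies. The target has no live attacker with probability at least $(1-p)^d$, whereas a conflict-free configuration that attacks $t$ has value $0$.

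For the last claim, keep one attacker in $X$ for each member of $B_k$ that $X$ attacks, and note that $|B_k|\le d^{k+1}$. ∎

### 3.2 The Threshold and the Ratio

For $s>1$, define
$$
\Psi_d(s)=\frac{(s-1)(s^{d+1}-1)^{d-1}}{(s^d-1)^d},\qquad
\beta(s)=\frac{s^d-1}{s^{d+1}-1},\qquad
p_d=\frac{(d+1)^{d-1}}{d^d}.
$$
With $\beta=\beta(s)$, direct calculation gives
$$
1-s\beta=\frac{s-1}{s^{d+1}-1}=\Psi_d(s)\beta^d,\qquad 1-\beta=s^d(1-s\beta). \tag{1}
$$

The function $\Psi_d$ has limits $p_d$ at $1$ and $1$ at infinity, and it is strictly increasing. To see the latter, note that $\Psi_d(e^{2x})=\sinh x\,\sinh^{d-1}((d+1)x)/\sinh^d(dx)$. Its logarithmic derivative, multiplied by $x$, equals
$$\chi(x)+(d-1)\chi((d+1)x)-d\chi(dx),\qquad \chi(x)=x\coth x.$$
This is positive by Jensen's inequality, since $\chi$ is strictly convex.

**Definition 4.** Let $\rho(p,d)=1$ if $p\le p_d$. Otherwise let $\rho(p,d)=s^{-d}$, where $\Psi_d(s)=p$.

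As $d\to\infty$, we have $dp_d\to e$ from below, and for $r>1$,
$$
d\,\Psi_d(r^{1/d})\to\Psi_\infty(r)=\frac{r^{r/(r-1)}\ln r}{r-1}.
$$
This limit is nondecreasing, analytic and nonconstant, so it increases strictly from $e$ to $\infty$. Hence $\rho(c/d,d)\to\rho_\infty(c)$, where $\rho_\infty(c)=1$ for $c\le e$ and $\rho_\infty(c)=1/\Psi_\infty^{-1}(c)$ for $c>e$.

Let $f(y)=(1-py)^d$, and let $y^*$ be its unique fixed point in $[0,1]$. The behaviour of this map is known [9, 10]. We prove what we need.

**Lemma 2.** Let $p=\Psi_d(s)>p_d$. Put $\beta=\beta(s)$, $\alpha=s\beta$, $a=\beta^d$ and $b=\alpha^d$.

1. We have $1-pa=\alpha$ and $1-pb=\beta$. Thus $f(a)=b$, $f(b)=a$ and $a/b=\rho(p,d)$.
2. We have $py^*>1/(d+1)$. The iterates of $f\circ f$ converge to $a$ on $[0,y^*)$ and to $b$ on $(y^*,1]$, uniformly on compact subsets.
3. We have $0<f'(a)f'(b)<1$.

*Proof.* The first claim follows from (1). Conversely, suppose $f$ exchanges $a'<b'$, and put $s'=(1-pa')/(1-pb')$. Then $b'=s'^da'$, which gives $1-pb'=\beta(s')$. By (1), $p=\Psi_d(s')$, so $s'=s$. The only fixed points of the increasing map $f\circ f$ are therefore $a<y^*<b$.

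Put $z=1-py^*$. Then $p=(1-z)/z^d$. This expression decreases in $z$ and equals $p_d$ at $z=d/(d+1)$. So $z<d/(d+1)$ and $|f'(y^*)|=d(1-z)/z>1$. The middle fixed point is repelling, and the second claim follows by monotonicity.

Finally, (1) and the inequality of arithmetic and geometric means give
$$
f'(a)f'(b)=\frac{d^2(1-\alpha)(1-\beta)}{\alpha\beta}
=\left(\frac{d\,s^{(d-1)/2}}{1+s+\dots+s^{d-1}}\right)^2<1.\qquad∎
$$

### 3.3 Computational Complexity of Optimal Controllability

A *gadget* is a tree of fixed arguments directed towards its root, with in-degree at most $d$ and all attack probabilities equal to $p$. Some leaves are inputs, to be replaced by disjoint copies of other trees. If the attackers of an argument are accepted with probabilities $y_i$, it is accepted with probability $\prod_i(1-py_i)$. Thus complete $d$-ary trees compute the iterates $f^m$, and trees without inputs provide the constants $f^m(1)$.

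We read $b$ as true and $a$ as false. As in fault-tolerant computation [7, 15], we alternate logical gates with stages that restore these values.

**Lemma 3.** If $p>p_d$, some gadget computes a symmetric function $g$ with $g(b,b)<y^*<g(a,a)$ and $g(a,b)\ne y^*$.

*Proof.* The numbers $m_j=\alpha^{d-j}\beta^j$ decrease strictly from $m_0=b$ to $m_d=a$. Choose $j\le d-2$ with $m_{j+2}<y^*<m_j$. Give the root two inputs, $j$ constant attackers with values near $b$, and $d-2-j$ constant attackers with values near $a$. Then $g(y,y')=\gamma(1-py)(1-py')$, with $\gamma$ as close to $\alpha^{d-2-j}\beta^j$ as we wish. This gives the two strict inequalities.

If $d\ge3$, one constant can be varied over infinitely many values, so we can avoid $g(a,b)=y^*$. If $d=2$, the equations $\alpha=1-p\beta^2$ and $\beta=1-p\alpha^2$ give $\alpha+\beta=1/p$ and $p\alpha\beta=1/p-1$. Since $p>3/4$, we get $p\,g(a,b)<1/3<py^*$. ∎

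**Theorem 4.** Let $p\in(p_d,1)$ be rational and let $\varepsilon>0$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm has ratio $\rho(p,d)+\varepsilon$ on strict $(p,d)$-CAFs. This holds for all four semantics, even if $G$ is a tree directed towards $t$, all its attacks have probability $p$, $A_U=\emptyset$, and control arguments do not attack each other.

*Proof.* Comparing $g$ with $y^*$ defines a NOR gate or a NAND gate on $\{a,b\}$. Choose $\eta>0$ so that $(a+\eta)/(b-\eta)<\rho(p,d)+\varepsilon$, and so that $g$ stays bounded away from $y^*$ when both inputs are within $\eta$ of $\{a,b\}$. By Lemma 2, for a large constant $m$, the gadget $f^{2m}\circ g$ maps such inputs to within $\eta/2$ of the correct truth value. Also, $f^{2m}$ maps $0$ and $1$ to within $\eta/2$ of $a$ and $b$.

Given a 3-CNF formula $\varphi$ of size $n$, write it as a formula of depth $O(\log n)$ over our gate. Replace each gate by the gadget $f^{2m}\circ g$, with disjoint copies of the subtrees at its inputs. Replace each occurrence of a variable $x_i$ by the gadget $f^{2m}$, and let a control argument $c_i$ attack all leaves of that gadget. The tree has depth $O(\log n)$, and hence polynomial size. Its root is the target.

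A configuration $X$ defines the assignment in which $x_i$ is true iff $c_i\notin X$. By induction, $\mathrm{val}(X)$ is within $\eta$ of $b$ if this assignment satisfies $\varphi$, and within $\eta$ of $a$ otherwise. An algorithm of the stated ratio therefore finds a satisfying assignment whenever there is one. ∎

### 3.4 Optimal Controllability Through Small Configurations

Fix a reduced configuration $X$. In $H_X$, put $I_0=O_0=\emptyset$ and
$$
I_{k+1}=\{v:\text{all live attackers of }v\text{ are in }O_k\},\qquad
O_{k+1}=\{v:\text{some live attacker of }v\text{ is in }I_k\}.
$$
The grounded extension contains $I_k$ and attacks every member of $O_k$. Hence
$$
\Pr[t\in I_k]\le\mathrm{val}(X)\le\Pr[t\notin O_k]. \tag{2}
$$
Both bounds depend only on attacks with source in $B_k$.

Define also $\ell_0=0$, $h_0=1$ and
$$
\ell_{k+1}(v)=\prod_u(1-q_{uv}h_k(u)),\qquad h_{k+1}(v)=\prod_u(1-q_{uv}\ell_k(u)),
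$$
where $u$ ranges over the attackers of $v$ in $G$. By induction, $\ell_k\le\ell_{k+1}\le h_{k+1}\le h_k$.

The *unfolding* at $v$ is the tree of directed walks ending at $v$, in which each copy of an attack $(u,w)$ is live independently with probability $q_{uw}$. Its root is in $I_k$ with probability $\ell_k(v)$ and outside $O_k$ with probability $h_k(v)$. If $G$ has girth greater than $2k$, distinct walks of length at most $k$ to $v$ have distinct starting points. In that case these are also the probabilities in $H_X$.

The next lemma shows that, in the limit, no irregular graph separates $\ell_k$ from $h_k$ by a larger factor than the regular tree does.

**Lemma 5.** Let $s_0>1$ and $p/\Psi_d(s_0)\le\theta<1$. If $\theta^jp/(1-p)\le s_0-1$, then $h_k(v)\le s_0^d\,\ell_k(v)$ for all $v$ and all $k\ge2j+1$.

*Proof.* Let $C_k(s)$ be the statement that $1-p\ell_k(v)\le s(1-ph_k(v))$ for all $v$. Equivalently,
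$$p\,(sh_k(v)-\ell_k(v))\le s-1.$$
It remains true when $k$ or $s$ is increased, and when $p$ is replaced in the inequality by a smaller nonnegative number. Multiplying over the attackers shows that $C_k(s)$ implies $h_{k+1}\le s^d\ell_{k+1}$.

Suppose $C_k(s)$ holds with $s\ge s_0$, and fix $v$. Each pair $(x_u,y_u)=(q_{uv}\ell_{k+1}(u),\,q_{uv}h_{k+1}(u))$ lies in the triangle
$$\{(x,y):x\le y\le s^dx,\ \ 1-x\le s(1-y)\}.$$
By (1), its vertices are $(0,0)$, $(1,1)$ and $(1-s\beta,1-\beta)$, where $\beta=\beta(s)$. The expression
$$sh_{k+2}(v)-\ell_{k+2}(v)=s\prod_u(1-x_u)-\prod_u(1-y_u)$$
is affine in each pair, so it is maximized with all pairs at vertices. If some pair is $(1,1)$, it vanishes. Otherwise it equals $\beta^i(s^{i+1}-1)$, where $i\le d$ pairs are at the third vertex.

The ratio of term $i$ to term $i-1$ is $\beta\,(s+(s-1)/(s^i-1))$. This decreases in $i$ and equals $1$ at $i=d$. So the maximum is $\beta^d(s^{d+1}-1)=(s-1)/\Psi_d(s)$, and
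$$p\,(sh_{k+2}(v)-\ell_{k+2}(v))\le\theta(s-1).$$
This implies $C_{k+2}(1+\theta(s-1))$.

Since $C_0(1+p/(1-p))$ holds, induction gives $C_{2i}(\max\{s_0,\,1+\theta^ip/(1-p)\})$ for all $i$. Hence $C_{2j}(s_0)$ holds, and the lemma follows. ∎

On arbitrary graphs, we compare $H_X$ with the unfolding. In a strict CAF we first condition on the coins of the arguments, and define $q,\ell,h$ under this conditioning. All attacks are then independent, and still $q_{uv}\le p$.

To *expand* an argument is to reveal which attacks entering it are live. Given a set $W$ and an integer $M$, the *exploration* from $v$ expands $v$, then its live attackers, and so on, breadth first. Arguments at depth $k$ are not expanded. The exploration *aborts* when it has found more than $M$ arguments, or when a live attacker lies in $W$ or was already found.

**Lemma 6.** Suppose that attacks are independent, $pd\le c$, and nothing has been revealed about the attacks entering $v$ or $V\setminus W$. Then the exploration can be coupled with the unfolding at $v$ so that they agree to depth $k$ unless it aborts. It aborts with probability at most
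$$\delta=\frac{1+c+\dots+c^k}{M}+pM(|W|+M).$$

*Proof.* Until it aborts, the exploration reads only fresh coins, which we also use for the unfolding. The expected number of nodes with a live path of length at most $k$ to the root of the unfolding is at most $1+c+\dots+c^k$. Markov's inequality gives the first term. There are at most $M$ expansions, and each meets a forbidden attacker with probability at most $p(|W|+M)$. ∎

**Theorem 7.** Let $\varepsilon>0$. Optimal controllability has a polynomial-time algorithm with ratio:

- **(a)** $\rho(p,d)-\varepsilon$ on $(p,d)$-CAFs whose girth exceeds a constant depending on $p,d,\varepsilon$;
- **(b)** $\rho_\infty(c)-\varepsilon$ on all strict $(c/d,d)$-CAFs, for each $c>0$ and each $d\ge d_0(c,\varepsilon)$.

The returned configuration has size bounded independently of the CAF. In both cases, the value of a given configuration can be estimated from below within the same ratio in polynomial time.

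*Proof.* Let $r$ be the claimed ratio. We first find a constant $k$ such that, for all reduced $X$,
$$\Pr[t\in I_k]\ge r\Pr[t\notin O_k]. \tag{3}$$

For (a), choose $s_0>1$ with $\Psi_d(s_0)>p$ and $s_0^{-d}\ge r$. Take $k$ from Lemma 5, and require girth greater than $2k$.

For (b), choose $r_0>1$ with $\Psi_\infty(r_0)>c$ and $1/r_0\ge r+\varepsilon/2$. Put $s_0=r_0^{1/d}$ and $p=c/d$. For large $d$, the ratio $p/\Psi_d(s_0)$ is at most a constant $\theta<1$. Moreover $p/(1-p)\le2c/d$ and $s_0-1\ge(\ln r_0)/d$. So Lemma 5 gives $h_k\le r_0\ell_k$ for some $k$ independent of $d$. Apply Lemma 6 with $W=\emptyset$ and average over the coins of the arguments:
$$\Pr[t\in I_k]\ge\Pr[t\notin O_k]/r_0-2\delta.$$
For large $d$, we have $\Pr[t\notin O_k]\ge(1-p)^d\ge e^{-2c}$. Taking first $M$ and then $d$ large makes $2\delta\le\varepsilon e^{-2c}/2$, which proves (3).

The algorithm enumerates the reduced configurations of size at most $d^{k+1}$ and returns one that maximizes $\Pr[t\in I_k]$. This probability depends on a constant number of coins, so it can be computed exactly. By Lemma 1, some candidate has the same $\Pr[t\in I_k]$ as an optimal configuration. Now (2) and (3) give the ratio. They also show that $\Pr[t\in I_k]$ is the required estimate. ∎

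By Theorems 4 and 7, if $\mathsf P\ne\mathsf{NP}$, the supremum of achievable ratios on trees is exactly $\rho(p,d)$ for rational $p$. On all strict $(c/d,d)$-CAFs with $c$ rational, it tends to $\rho_\infty(c)$ as $d\to\infty$.

### 3.5 Approximation Schemes Below the Threshold

In Theorem 7, the class of graphs depends on $\varepsilon$. We now remove this dependence when $p<p_d$ and the out-degree is bounded. The algorithm must then account for cycles, on which the semantics differ. We show that the part of a completion where this matters is small.

Let $p\le\theta p_d$ with $\theta<1$. Then $p<3/4$ and $pd<e$, so $(1-p)^d\ge e^{-2e}>1/230$. By Lemma 5, $\ell_k$ and $h_k$ have a common limit $y$, with
$$y(v)=\prod_u(1-q_{uv}y(u))\ge1/230.$$
Give the attack $(u,v)$ the weight $w_{uv}=q_{uv}\,y(v)/(1-q_{uv}y(u))$. Let $Z_L(v)$ be the sum, over directed walks of length $L$ ending at $v$, of the product of the weights along the walk.

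**Lemma 8.** For even $L$, we have $Z_L(v)\le230\,\theta^{L/2}$.

*Proof.* Consider the following statements, each for all $v$:
$$\mathrm A_L(J):\ Z_L(v)\le Jd\,y(v),\qquad \mathrm B_L(J):\ pZ_L(v)\le J(1-py(v)).$$
Both hold for $L=0$ and $J=230/d$. Put $x_u=q_{uv}y(u)$ and $z_u=q_{uv}Z_L(u)/J$. Then
$$Z_{L+1}(v)/J=\sum_u z_u\prod_{u'\ne u}(1-x_{u'}).$$
Statement $\mathrm B_L(J)$ gives $z_u\le1-x_u$, and hence implies $\mathrm A_{L+1}(J)$.

If $\mathrm A_L(J)$ also holds, then $0\le z_u\le\min(dx_u,1-x_u)$. This is the triangle with vertices $(0,0)$, $(1,0)$ and $(\frac1{d+1},\frac d{d+1})$. The expression $y(v)+Z_{L+1}(v)/J$ is affine in each pair $(x_u,z_u)$. It is therefore at most
$$\max_{0\le i\le d}\,(i+1)\Big(\frac d{d+1}\Big)^i=\frac1{p_d}.$$
Thus $pZ_{L+1}(v)\le J(\theta-py(v))$, which implies $\mathrm B_{L+1}(\theta J)$. Applying the two implications once more gives $\mathrm A_{L+2}(\theta J)$ and $\mathrm B_{L+2}(\theta J)$. The lemma follows by induction. ∎

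Given $R$, call a simple directed path *open* if its attacks are live and none of its arguments is in $O_R$.

**Lemma 9.** There are $R$, $\mu<1$ and $\kappa_1>0$, depending only on $\theta$, with the following property. Let $L\ge2$ be even. Suppose that the girth exceeds $2(L+R)$, or that the CAF is strict and $L\le\kappa_1/p$. Then the expected number of open paths of length $L$ ending at any given argument is at most $230\,\mu^L$.

*Proof.* Choose $\eta>0$ with $\mu=(1+2\eta)\sqrt\theta<1$. Apply Lemma 5 with $s_0=(1+\eta)^{1/d}$. Since $p/(1-p)\le4e/d$ and $s_0-1\ge\ln(1+\eta)/d$, we obtain $R$, depending only on $\theta$, with $h_R\le(1+\eta)y$.

Fix a path $P:v_L\to\dots\to v_0$, and write $q_i$ and $w_i$ for the probability and weight of $(v_{i+1},v_i)$. By Lemma 8, it suffices to prove
$$\Pr[P\text{ is open}]\le(1+2\eta)^L\prod_{i<L}w_i. \tag{4}$$

*Large girth.* If $P$ is open, then no $v_i$ with $i<L$ has a live attacker off $P$ that lies in $I_{R-1}$. These conditions concern disjoint subtrees, so they are independent of each other and of the attacks of $P$. Hence
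$$\Pr[P\text{ is open}]\le\prod_{i<L}\frac{q_i\,h_R(v_i)}{1-q_i\ell_{R-1}(v_{i+1})}.$$
Since $\ell_{R-1}\le y$, this gives (4).

*Strict CAFs.* We prove (4) conditionally on the coins of the arguments; the final bound can then be averaged. Condition also on the attacks of $P$ being live. Explore to depth $R$ from $v_0,\dots,v_{L-1}$ in turn, each time letting $W$ consist of $P$ and all previously expanded arguments. When expanding $v_i$, use a fresh auxiliary coin for $(v_{i+1},v_i)$. Lemma 6 applies with $c=e$ and $|W|+M\le(L+1)(M+1)$. Choose $M$ large and then $\kappa_1$ small, so that $\delta\le\eta/230$.

If the exploration from $v_i$ does not abort and the root of the coupled unfolding is in $O_R$, then $v_i$ has a live attacker in $I_{R-1}$, so $P$ is not open. Given the earlier explorations, this fails to happen with probability at most $h_R(v_i)+\delta\le(1+2\eta)y(v_i)$. Since $q_i\,y(v_i)\le w_i$, we obtain (4). ∎

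Let $K(v)$ be the set of arguments with an open path to $v$, where paths of length $0$ count. If $v\in O_R$, then $K(v)$ is empty and $v$ is rejected. Otherwise, by (F2) and (F1), $v$ is accepted in $H_X$ iff it is accepted in the AF induced by $K(v)$.

**Theorem 10.** Consider either of the following classes:

- **(a)** $(p,d)$-CAFs with $p<p_d$, out-degree at most $D$, and girth above a suitable constant $g(p,d,D)$;
- **(b)** strict $(c/d,d)$-CAFs with $c<e$, $d\ge d_0(c)$, and out-degree at most $e^{\kappa d}$, for suitable constants $d_0(c)$ and $\kappa=\kappa(c)>0$.

For each fixed class, the following hold.

1. There is a constant $\Lambda$ such that $\Pr[|K(v)|>j\Lambda]\le2^{-j}$ for all reduced $X$, all $v$ and all integers $j\ge1$.
2. Given $X$ and $\varepsilon$, one can compute $\mathrm{val}(X)$ within a factor $1-\varepsilon$, deterministically, in time polynomial in the input size $n$ and in $1/\varepsilon$.
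3. Optimal controllability has an algorithm of ratio $1-\varepsilon$. It runs in time $n^{\mathrm{poly}(1/\varepsilon)}$ and returns a configuration of size $\mathrm{poly}(1/\varepsilon)$.

*Proof.* Let $D\ge d$ bound the out-degree. Distances in the proof of claim 1 ignore directions. A ball of radius $2R+1$ in $G$ has at most $\Gamma=(2D)^{2R+2}$ arguments. We need an even $L$ for which Lemma 9 applies and
$$8(L+1)\Gamma\cdot230\,\mu^L\le1. \tag{5}$$
In case (a), take $L$ large and put $g=2(L+R)$. In case (b), fix $\theta\in(c/e,1)$, so that $c/d\le\theta p_d$ for large $d$. Let $L$ be the largest even integer at most $\kappa_1d/c$. Then (5) holds with $D=e^{\kappa d}$ if $\kappa$ is small and $d$ is large.

*Claim 1.* We extract well-separated open paths from $K(v)$, in the manner of Beck [3]. Suppose $P_1,\dots,P_i$ have been chosen. Let $N_i$ be the set of arguments within distance $2R$ of $\{v\}\cup P_1\cup\dots\cup P_i$.

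Suppose some $x\in K(v)$ has no directed path of length at most $L$ to $N_i$. Follow an open path from $x$ to $v$ until it first enters $N_i$. The last $L+1$ arguments before that point form an open path $P_{i+1}$ of length $L$. It is at distance more than $2R$ from the earlier paths. Its endpoint is within distance $2R+1$ of $v$ or of an earlier path, which we call its parent.

If there is no such $x$, we stop. Then $|K(v)|\le|N_i|d^{L+1}\le(i+1)\Lambda$, where $\Lambda=(L+1)\Gamma d^{L+1}$. So $|K(v)|>j\Lambda$ yields $j$ open paths, arranged by the parent relation in a tree rooted at $v$.

Whether a path is open depends only on coins within distance $R$ of it. For paths at mutual distance more than $2R$, these events are therefore independent. There are at most $4^j$ ordered rooted trees with $j$ edges. Given its parent, a path has at most $(L+1)\Gamma$ possible endpoints. Summing over paths from the leaves towards the root, Lemma 9 and (5) give
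$$\Pr[|K(v)|>j\Lambda]\le\big(4(L+1)\Gamma\cdot230\,\mu^L\big)^j\le2^{-j}.$$

*Claim 2.* By Lemma 1, we may assume that $X$ is reduced. Let $m=\lceil\Lambda\rceil\lceil\log_2(230/\varepsilon)\rceil$. Search for $K(t)$ backwards from $t$, testing each argument met for membership in $O_R$, and give up once more than $m$ members are found. Each test reads a constant number of coins, so a run reads $O(m)$ coins.

Enumerate the $2^{O(m)}$ runs with their probabilities. For each run that finishes, decide the acceptance of $t$ by brute force in time $2^{O(m)}$. Let $\mathrm{est}(X)$ be the total probability of the runs that finish and accept. By claim 1 and $\mathrm{val}(X)\ge1/230$,
$$(1-\varepsilon)\,\mathrm{val}(X)\le\mathrm{est}(X)\le\mathrm{val}(X).$$

*Claim 3.* The search reads only attacks with source in $B_k$, where $k=m+R+1$. By Lemma 1, it suffices to maximize $\mathrm{est}$ over reduced configurations of size at most $d^{k+1}=\mathrm{poly}(1/\varepsilon)$. ∎

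**Corollary 11.** Consider the counting case with an acyclic control part.

- With at most three attackers per argument, bounded out-degree and sufficiently large constant girth, optimal controllability has a polynomial-time approximation scheme.
- With at most four attackers per argument, ratio $\rho(1/2,4)+\varepsilon$ is NP-hard on trees, and ratio $\rho(1/2,4)-\varepsilon$ is achievable when the girth is large in terms of $\varepsilon$. Here $\rho(1/2,4)\approx0.413$.

*Proof.* We have $p_4=125/256<1/2<16/27=p_3$. Apply Theorems 4, 7 and 10. For $d=4$, the values in Lemma 2 are $a\approx0.2451$ and $b\approx0.5928$. ∎

### 3.6 Frameworks Without Control

When $A_C=\emptyset$, Theorem 7 estimates the acceptance probability in an ordinary probabilistic AF. For credulous acceptance, the ratio in part (b) is again optimal as $d\to\infty$. The new difficulty is that an extension is chosen after the coins are seen, so the reduction must work for exponentially many choices at once.

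**Theorem 12.** Let $p\in(p_d,1)$ be rational and let $\varepsilon>0$. Consider credulous acceptance under the complete, preferred or stable semantics, in strict $(p,d)$-CAFs with $A_C=\emptyset$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm computes a number $z$ with $(\rho(p,d)+\varepsilon)\,\mathrm{val}(\emptyset)\le z\le\mathrm{val}(\emptyset)$.

*Proof.* All arguments below are fixed and all attacks have probability $p$.

*Switches.* A *switch* consists of $d$ pairs $x_i,x_i'$, with attacks in both directions within each pair. If exactly $j$ of $x_1,\dots,x_d$ are accepted, an argument with these $d$ potential attackers is accepted with probability $(1-p)^j$. This number is not $y^*$: if $p$ has reduced denominator $Q$, then $(1-p)^j$ has denominator $Q^j$, while its image under $f$ has denominator $Q^{(j+1)d}$.

Call the switch true if $(1-p)^j>y^*$. It is true for $j=0$ and false for $j=d$. With probability $p^{2d}$, all its attacks are live, and both values are then available to stable extensions.

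*Construction.* Given a 3-CNF formula $\varphi$ of size $n$, replace each variable by the parity of $n$ switches of its own. The resulting formula still has depth $O(\log n)$. Build its tree as in Theorem 4, with a small constant $\eta$, and let each input leaf be attacked by the arguments $x_1,\dots,x_d$ of its switch. Take $m$ large enough that $f^{2m}$ sends each $(1-p)^j$ to within $\eta/2$ of the corresponding truth value.

Let layer $0$ consist of the roots of $d$ copies of this tree, all using the same switches. Add layers $1,\dots,2n^3$, each with $d$ nodes attacked by all nodes of the previous layer.

Finally, replace every node outside the switches by a *bundle* of $n^3$ copies. For each attacker of the original node, each copy independently selects a uniformly random member of that attacker's bundle. A switch argument counts as a bundle of size one. The target is a fixed copy in the last layer. Probabilities below include this random wiring.

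The only cycles are the pairs in the switches. So every preferred extension is stable, and the three kinds of credulous acceptance agree. A *setting* specifies which arguments $x_i$ are accepted. There are at most $2^{dn^2}$ settings, and each determines the status of every copy.

*Concentration.* Fix a setting and reveal the bundles in topological order. Given the earlier bundles, the copies in a bundle are accepted independently with probability $\prod_i(1-py_i)$, where the $y_i$ are the accepted fractions of the attacking bundles. Call the bundle *typical* if its accepted fraction is within a small constant $\delta$ of this product. By Hoeffding's inequality, all bundles are typical under all settings, except with probability $\mathrm{poly}(n)\,2^{dn^2}e^{-2\delta^2n^3}=o(1)$.

Choose $\delta$ so that errors of size $\delta$ at all nodes of one gadget change its output by at most $\eta/2$. If all bundles are typical, layer $0$ is then within $\eta$ of the correct truth value. By Lemma 2, $f\circ f$ maps the closed $\eta$-intervals around $a$ and $b$ into their interiors. So for small $\delta$, the same holds in every even layer.

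*Satisfiable formulas.* With probability $1-o(1)$, each variable has a switch whose attacks are all live. We can then choose a satisfying setting that belongs to a stable extension, using only the coins of the switches. By symmetry of the copies in the last layer, $\mathbb E\,\mathrm{val}(\emptyset)\ge b-\eta-o(1)$.

*Unsatisfiable formulas.* Fix a reference setting and one other setting. Let $\Delta_j$ be the sum, over the bundles of layer $j$, of the fraction of copies on which they disagree. Put $\Delta_j=0$ if some bundle up to that layer is atypical under either setting.

A copy can disagree only if it has a live attacker that disagrees and, under the setting that rejects this attacker, no other live attacker is accepted. If all accepted fractions in layer $j$ are at least $y$, this has probability at most $p\Delta_j(1-py)^{d-1}$. Summing over the $d$ bundles gives $\mathbb E\Delta_{j+1}\le|f'(y)|\,\mathbb E\Delta_j$. We may take $y=a-\eta$ for even $j$, and $y=f(a+\eta)-\delta$ for odd $j$. By Lemma 2, the product of these two factors is some $\lambda<1$ when $\eta$ and $\delta$ are small.

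By symmetry and a union bound, the target has the same status under all settings, except with probability $2^{dn^2}d\lambda^{n^3}+o(1)=o(1)$. Under the reference setting, it is accepted with probability at most $a+\eta+o(1)$. Hence $\mathbb E\,\mathrm{val}(\emptyset)\le a+\eta+o(1)$.

For small $\eta$, we have $(a/b+\varepsilon)(b-\eta)>a+\eta$. The expectations of $z$ in the two cases then differ by a constant, so averaging $z$ over independent wirings decides satisfiability with bounded error. ∎

## 4 Related Work

The complexity of necessary controllability was classified by Niskanen et al. [16], and that of possible controllability by Mailly [13]. Gaignier et al. [8] introduced probabilistic CAFs and estimated the success probability of a configuration by simulation. For probabilistic AFs [12], computing acceptance probabilities exactly is hard even without cycles [1, 17], and Alfano et al. [1] show that credulous acceptance resists additive approximation in general. We know of no earlier tight approximation ratio for either problem.

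The critical values themselves are known. Holroyd and Martin [10] show that games on random trees have draws exactly when $p>p_d$ for binomial offspring, and exactly when the mean exceeds $e$ for Poisson offspring. The latter constant goes back to Karp and Sipser [11]. The closest work is that of Guo et al. [9] on nested legal exceptions. For irregular trees with uncertain arguments, they prove exponential decay of influence and bounded expected reading cost below $p_d$. They also parametrize the two limits on regular trees above $p_d$. Our results add the optimization problem, the extremal ratio for irregular graphs above the threshold, matching hardness, and algorithms in the presence of shared attackers and cycles.

Computational transitions at tree thresholds are known for approximate counting [18, 19]. Chen and Mossel [4] prove one for influence maximization in Ising models, also by localizing the objective. Our restoring stages and bundles follow von Neumann [15], and the use of a two-cycle to represent truth values follows Evans and Pippenger [7]. Randomly wired layers are analysed in [14].

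## 5 Conclusion

For graphs of large girth, and asymptotically for arbitrary graphs with many unlikely attacks, we have determined the best approximation ratio for optimal controllability. In these classes, searching small configurations near the target is essentially optimal among polynomial-time methods, unless $\mathsf P=\mathsf{NP}$. Table 1 summarizes the results.

| Class | Achievable ratio | NP-hard ratio above the threshold | Threshold |
|---|---|---|---|
| $(p,d)$-CAFs, large girth | $\rho(p,d)-\varepsilon$ | $\rho(p,d)+\varepsilon$ | $p=p_d$ |
| Strict $(c/d,d)$-CAFs, large $d$ | $\rho_\infty(c)-\varepsilon$ | $\rho_\infty(c)+\varepsilon$ | $c=e$ |
| Counting case, large girth | $\rho(\frac12,d)-\varepsilon$ | $\rho(\frac12,d)+\varepsilon$ | between $d=3$ and $d=4$ |

*Table 1: Approximability of optimal controllability. "Large" depends on $\varepsilon$, except under the assumptions of Theorem 10.*

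Several questions remain open. We have not determined the ratio for small $d$ on graphs with short cycles, even in the counting case with $d=3$. The instances of Theorem 12 have mutual attacks and unbounded out-degree, so they match Theorem 7(b) but not the structural restrictions of Theorem 10. Our algorithms cover the stable semantics on acyclic graphs, but not in general, because it violates (F1). Finally, conflicts of unknown direction and cyclic control parts create undecided arguments with constant probability, and they may have different thresholds.
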